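# Lossy Compression of Gaussian Random Walks Decimated by a Non-Integer Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian random walk is decimated by a non-integer factor $M$, and the retained samples are compressed at $R$ bits per symbol of the walk. The sampling times are fixed in advance and known at both ends. We ask which samples should be kept in order to minimize the mean squared error. Every arrangement of the gaps $\lfloor M\rfloor$ and $\lceil M\rceil$ minimizes the interpolation error, and the obvious arrangement comes from rounding the multiples of $M$. We show that at high rate (1.8 bits per retained sample always suffices) rounding is the worst of these arrangements, while time sharing between the two integer factors is optimal among all sampling patterns. We evaluate both distortions exactly in this regime. Time sharing is optimal above one explicit rate and strictly suboptimal below another, and both tend to $\log_2(1+\sqrt3)$ bits per retained sample as $M$ grows. As $R\to0$ the ranking reverses: rounding beats time sharing by an explicit multiple of $R^3$, a slowly alternating pattern beats both, and no pattern gains more than $O(R^3)$.

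## I. Introduction

Suppose that an encoder may read two out of every three symbols of the random walk
$$X_t=W_1+\dots+W_t,\qquad t=1,\dots,N,$$
where the $W_i$ are independent and standard normal. It must describe the whole path with $NR$ bits. It could skip every third symbol. It could also read all of the first third of the path and every second symbol of the rest. Both choices use equally many gaps of lengths one and two, so their interpolation errors agree. Does the choice matter once the samples are compressed?

Murray, Kipnis and Goldsmith [1] found the minimal mean squared error (MSE) when every $M$th symbol is kept, for integer $M$. Their work builds on Berger's distortion-rate function (DRF) of the random walk [2] and parallels the analysis of the uniformly sampled Wiener process in [3]. In continuous time, uniform sampling is available at every rate. In discrete time, a non-integer $M$ forces unequal gaps, and their order has to be chosen.

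Related results do not settle this choice. The converse in [4] concerns stationary signals and general linear samplers. Uniform sampling is optimal among deterministic policies for causal coding of the Wiener process [5], and time sharing between samplers appears for memoryless sources in [6]. In scheduling the observations of a scalar Kalman filter, evenly spread (Sturmian) schedules are optimal [7]. This last result suggests keeping the symbols at the rounded times $\lfloor jM\rfloor$.

Our main contribution is the minimal distortion over all sampling patterns for every non-integer $M$, at rates above an explicit threshold. It is attained by time sharing, which separates the two gap lengths completely (Thm. 3). At high rate, rounding is the worst ordering of the same gaps (Thm. 5). The restriction on the rate is needed: time sharing is suboptimal at every rate below a second threshold, which lies within $O(1/M)$ bits per sample of the first (Thm. 7). At low rate we determine the order of its excess distortion and show that rounding is better, though not optimal either (Thm. 8).

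The proofs represent a sampling pattern by a product of $2\times2$ matrices. For Thm. 5 this leads to known phenomena. Sturmian products maximize growth for the pair studied in [8] and for the co-parallel pairs of [9], a class that contains ours when $M>2$. The corners of the growth rate at rational frequencies were computed in [10]. We adapt those arguments to our pair. The competition between separated and evenly spread patterns also resembles that in the Falicov–Kimball model [11].

Sec. II states the problem and Sec. III collects the water-filling facts that we use. Sec. IV contains the results, Sec. V interprets them, and Sec. VI concludes. The longer proofs are in the Appendix.

## II. Problem Formulation

Write $M=m+p$, where $m\ge1$ is an integer and $0<p<1$.

### A. Optimal Decimation

A *pattern* is a list $w=(h_1,\dots,h_n)$ of positive integers, called gaps. Its sampling times are $t_j=h_1+\dots+h_j$ and its horizon is $N=t_n$. The encoder maps $(X_{t_1},\dots,X_{t_n})$ to $\lfloor NR\rfloor$ bits, from which the decoder produces $\widehat X^N$. Both know $w$. The distortion is $N^{-1}\sum_{t\le N}\mathbb E(X_t-\widehat X_t)^2$.

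A *decimator of factor $M$* is a sequence of patterns with $n\to\infty$ and $N/n\to M$. Its distortion $D(R)$ is the lower limit of the minimal distortion along the sequence. We denote by $D^*(M,R)$ the infimum of $D(R)$ over all decimators of factor $M$.

### B. Rounding and Time Sharing

A *two-gap* decimator uses only short gaps $m$ and long gaps $m+1$. The long gaps then have frequency $p$. We single out two such decimators.

- *Rounding* takes $t_j=\lfloor jM\rfloor$. Its distortion is $D_{\rm rnd}(M,R)$.
- *Time sharing* takes $n-\lfloor pn\rfloor$ short gaps followed by $\lfloor pn\rfloor$ long gaps. Its distortion is $D_{TS}(M,R)$.

## III. Background

For $h\ge1$ put
$$b_h=\frac{h^2-1}{6},\qquad \ell_h=\frac{h^2+2}{12},\qquad s_h=\frac h2+\sqrt{\ell_h},$$
so that $b_h+\ell_h=h^2/4$.

The conditional mean $\widetilde X^N$ of the walk given its samples is their linear interpolation. The error variances inside a gap $h$ add up to $b_h$. Since $b_h$ is convex, the least interpolation error at factor $M$ is
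$$\mathsf{mmse}(M)=\frac{(1-p)b_m+pb_{m+1}}{M}=\frac{M^2-1+p(1-p)}{6M},$$
and every two-gap decimator attains it.

Let $u_1,\dots,u_n$ be the sample values and $u_0=0$. Their density is proportional to $e^{-P(u)/2}$, where $P(u)=\sum_j(u_j-u_{j-1})^2/h_j$. Summing the squared interpolant gap by gap gives $\|\widetilde X^N\|^2=Q(u)$, where
$$Q(u)=\sum_{j=1}^n\Big[\frac{h_j}{4}(u_j+u_{j-1})^2+\frac{\ell_{h_j}}{h_j}(u_j-u_{j-1})^2\Big]+\frac{u_n^2}{2}.\tag{1}$$

Let $\Sigma_w$ be the matrix of $Q$ in the coordinates $(u_j-u_{j-1})/\sqrt{h_j}$. Its eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ are the nonzero eigenvalues of the covariance of $\widetilde X^N$. This covariance is dominated by that of $X^N$, whose eigenvalues are $[2\sin(\frac{2k-1}{2N+1}\frac\pi2)]^{-2}$ [2]. Together with (1), this gives
$$\min_j\ell_{h_j}\le\lambda_k\le(2N/k)^2.\tag{2}$$

We use reverse water-filling in Lagrangian form. For $\theta>0$ set
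$$f_\theta(\lambda)=\min\{\theta,\lambda\}+\theta\ln^+(\lambda/\theta),\qquad \mathcal J_w(\theta)=\sum_jb_{h_j}+\sum_kf_\theta(\lambda_k).$$

Call a decimator *regular* if its gaps are bounded, each length $h$ has a limiting frequency $p_h$, and the empirical distribution of the $\lambda_k$ has a limit $\nu$. By (2), every decimator with bounded gaps has a regular subsequence. Moreover $\nu(\lambda,\infty)=O(\lambda^{-1/2})$, and averages of continuous functions of logarithmic growth converge. In particular $\mathcal J_w(\theta)/n$ tends to
$$J(\theta)=\sum_hp_hb_h+\int f_\theta\,d\nu .$$

The next lemma combines the optimality of estimate-and-compress [12] with Kolmogorov's formula [13]; see Appendix A.

**Lemma 1.** *For every pattern and every $\theta>0$, the distortion is at least $\mathcal J_w(\theta)/N-2\theta R\ln2$. For a regular decimator of factor $M$ and $R>0$,*
$$M\,D(R)=\max_{\theta>0}\,[J(\theta)-2\theta MR\ln2].\tag{3}$$

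The function $J$ is concave. The maximizer in (3), called the *water level*, is the unique solution of $\int\ln^+(\lambda/\theta)\,d\nu=2MR\ln2$. Suppose that $\nu$ is supported in $[\ell_m,\infty)$ and put $c=\exp\int\ln\lambda\,d\nu$. If $c\,2^{-2MR}\le\ell_m$, then the water level is $c\,2^{-2MR}$, and a two-gap decimator has
$$D(R)=\mathsf{mmse}(M)+\frac cM\,2^{-2MR}.\tag{4}$$

For the constant gap $h$, the limit $\nu_h$ is the law of $\ell_h+\frac{h^2}4\cot^2(\pi\phi/2)$ with $\phi$ uniform on $(0,1)$ [1, proof of Thm. 1]. We write $J_h$ for the corresponding $J$. For $\lambda>\ell_h$ and $z\notin[0,\infty)$,
$$\pi\nu_h(\lambda,\infty)=\alpha_h(\lambda)\triangleq2\arctan\frac{h}{2\sqrt{\lambda-\ell_h}},\qquad \int\ln(\lambda-z)\,d\nu_h=2\ln\Big(\frac h2+\sqrt{\ell_h-z}\Big).\tag{5}$$
The second identity follows from $\int_0^1\ln(a^2\cos^2\frac{\pi\phi}2+b^2\sin^2\frac{\pi\phi}2)\,d\phi=2\ln\frac{a+b}2$.

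Finally, call a function $F$ of patterns *almost additive* if $|F(ww')-F(w)-F(w')|\le C$ for all concatenations. Consider an infinite sequence of bounded gaps in which every block has a frequency. Cutting it into blocks of length $k$ and averaging over the $k$ offsets shows that $F/n$ converges. The limit lies within $C/k$ of the mean of $F/k$ over these blocks. Under rounding the block frequencies exist and are continuous in $p\in[0,1]$, so the limit is continuous in $p$.

The number of eigenvalues above a given level is almost additive with $C=1$. Indeed, on the hyperplane where the sample at the junction vanishes, the forms $P,Q$ of $ww'$ equal the direct sums of those of $w$ and $w'$, so the min-max principle applies. Hence rounding and periodic decimators are regular, and concatenating long patterns mixes their limits $\nu$. In particular, time sharing is regular with
$$J_{TS}=(1-p)J_m+pJ_{m+1}.$$

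## IV. Distortion under Time Sharing and Rounding

All of our results start from a determinant formula. Define
$$T(h,\zeta)=\begin{pmatrix}h^2/4+\zeta&h\zeta\\ h&h^2/4+\zeta\end{pmatrix}.$$

**Lemma 2.** *Given $\zeta_1,\dots,\zeta_n\in\mathbb C$, let $\Sigma=\Sigma_w+\operatorname{diag}(\zeta_j-\ell_{h_j})$. Put $(x_0,y_0)=(1,0)$ and $(x_j,y_j)^{\mathsf T}=T(h_j,\zeta_j)(x_{j-1},y_{j-1})^{\mathsf T}$. Then $\det\Sigma=x_n+y_n/2$. If $\zeta_j\ge\ell_{h_j}$ for all $j$, then*
$$\det\Sigma\ge\prod_{j=2}^n\big(h_j/2+\sqrt{\zeta_j}\big)^2.\tag{6}$$

*Proof.* The matrix $\Sigma$ represents (1) with $\zeta_j$ in place of $\ell_{h_j}$. The $j$th bracket in (1) is then a binary form with diagonal entries $a_j=h_j/4+\zeta_j/h_j$ and determinant $\zeta_j$.

Take all $\zeta_j>0$ and eliminate $u_1,u_2,\dots$ in turn. The Schur complement $\xi_j$ of the first $j$ brackets onto $u_j$ satisfies $\xi_1=a_1$ and $\xi_j=(a_j\xi_{j-1}+\zeta_j)/(\xi_{j-1}+a_j)$. Thus $\xi_j=x_j/y_j$. The pivots are $\xi_{j-1}+a_j=y_j/(h_jy_{j-1})$ for $j\ge2$, followed by $\xi_n+1/2$. Dividing their product by $\det P=\prod_j h_j^{-1}$ gives $x_n+y_n/2$. This is a polynomial identity, so it holds for complex $\zeta_j$.

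By Cauchy–Schwarz, $x_jy_j\ge(h_j/2+\sqrt{\zeta_j})^4x_{j-1}y_{j-1}$. Now (6) follows from $2x_1y_1\ge1$ and $(x_n+y_n/2)^2\ge2x_ny_n$. ∎

### A. Time Sharing

Let
$$c_{TS}=s_m^{2(1-p)}s_{m+1}^{2p},\qquad R_+=\frac1{2M}\log_2\frac{c_{TS}}{\ell_m}.$$

**Theorem 3.** *For $R\ge R_+$, time sharing is optimal among all decimators of factor $M$:*
$$D^*(M,R)=D_{TS}(M,R)=\frac{M^2-1+p(1-p)}{6M}+\frac{c_{TS}}M\,2^{-2MR}.\tag{7}$$

A competing pattern may have very short gaps, and hence eigenvalues below the water level. We handle these with the following lemma, proved in Appendix B.

**Lemma 4.** *Let $0<\theta\le\ell_m$ and $g(h)=b_h+2\theta\ln s_h$. Let $\bar g$ be the affine function that agrees with $g$ at $m$ and $m+1$. For every positive integer $h$ there is $v\in[s_h,\max\{s_h,s_m\}]$ such that*
$$vh-v^2+2\theta\ln v\ge\bar g(h).$$

*Proof of Thm. 3.* The formula for $D_{TS}$ follows from (4) and (5). Its water level is $\theta=c_{TS}2^{-2MR}\le\ell_m$, and $J_{TS}(\theta)=\theta-\theta\ln\theta+\bar g(M)$.

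Take any pattern. Choose $v_j$ for $h_j$ by Lem. 4, and apply Lem. 2 with $\zeta_j=(v_j-h_j/2)^2\ge\ell_{h_j}$. The ordered eigenvalues $\lambda_k'$ of $\Sigma$ satisfy $\lambda_k'\ge\lambda_k$ and $\sum_k(\lambda'_k-\lambda_k)=\sum_j(\zeta_j-\ell_{h_j})$. The function $f_\theta$ is 1-Lipschitz, and $f_\theta(\lambda)\ge\theta+\theta\ln(\lambda/\theta)$. Therefore
$$\sum_kf_\theta(\lambda_k)\ge n(\theta-\theta\ln\theta)+\theta\ln\det\Sigma-\sum_j(\zeta_j-\ell_{h_j}).$$

We have $b_{h_j}+\ell_{h_j}-\zeta_j=v_jh_j-v_j^2$. Hence (6) and Lem. 4 give
$$\mathcal J_w(\theta)\ge n\,[\theta-\theta\ln\theta+\bar g(N/n)]-2\theta\ln v_1 .$$
Since $v_1\le N+m$, the right side is $nJ_{TS}(\theta)+o(n)$ along any decimator of factor $M$. Lem. 1 now gives $D(R)\ge D_{TS}(M,R)$. ∎

### B. Rounding

Let $A=T(m,\ell_m)$ and $B=T(m+1,\ell_{m+1})$. For a reduced fraction $a/q\in[0,1]$, let $W_{a/q}$ be the product of these matrices over one period of rounding at factor $m+a/q$.

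**Theorem 5.** *There is a constant $c_{\rm rnd}\in(c_{TS},s_{m+1}^2]$ with the following property. If $MR\ge\frac12\log_2(c_{\rm rnd}/\ell_m)$, then every two-gap decimator of factor $M$ satisfies*
$$D(R)\le D_{\rm rnd}(M,R)=\mathsf{mmse}(M)+\frac{c_{\rm rnd}}M\,2^{-2MR}.$$

*(i) For $m=1$, $\ln c_{\rm rnd}$ is the linear interpolation in $p$ of the values $(\ln\mu_k)/(k+1)$ at $p=k/(k+1)$, where $\mu_0=1$, $\mu_1=3$ and $\mu_{k+1}=3\mu_k-\mu_{k-1}/4$.*

*(ii) For $m\ge2$, put $\Gamma=\big[\frac{3(2m+1)}{(m-1)(m+2)}\big]^2$ and $x_{a/q}=\operatorname{tr}W_{a/q}/\sqrt{\det W_{a/q}}$. Then*
$$\ln\frac{c_{\rm rnd}}{c_{TS}}=-\sum_{0<a/q<1}\big(\min\{qp,a\}-ap\big)\ln\Big(1-\frac{\Gamma}{x_{a/q}^2-4}\Big),\tag{8}$$
*where the sum is over reduced fractions.*

The proof is in Appendix C. Its main step shows that an unevenly spread pattern has a segment whose reversal increases the trace of the product.

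### C. Lower Rates

Below $R_+$ the determinant alone no longer decides the distortion, so we use the whole characteristic polynomial. For a regular decimator, define
$$J^\circ=\sum_hp_hJ_h,\qquad \Delta(z)=\int\ln(\lambda-z)\,d\Big(\nu-\sum_hp_h\nu_h\Big),\quad z\notin[0,\infty).$$
Thus $J-J^\circ$ measures the effect of the order of the gaps.

**Lemma 6.** *For a regular decimator and $\theta>0$,*
$$J(\theta)-J^\circ(\theta)=-\frac1{2\pi i}\int_{\theta-i\infty}^{\theta+i\infty}\Big(1-\frac\theta z\Big)\Delta(z)\,dz.\tag{9}$$
*There are absolute constants $\eta,C>0$ such that, if all gaps satisfy $h^2\le\eta\theta$, the integrand has modulus at most $C|z|^{-5/2}\sum_hp_hh^5$, and*
$$|J(\theta)-J^\circ(\theta)|\le C\theta^{-3/2}\sum_hp_hh^5.\tag{10}$$

Time sharing has water level $\ell_m$ at rate $R_+$. Let $R_-<R_+$ be the rate at which its water level is $\ell_{m+1}$.

**Theorem 7.** *For every $0<R<R_-$, some two-gap decimator of factor $M$ has distortion strictly below $D_{TS}(M,R)$.*

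**Theorem 8.** *Fix $M$, let $\tau=p(m+1)/M$ be the fraction of time spent in long gaps, and put*
$$\kappa=\frac{\pi^2(\ln2)^3(2m+1)^2\,\tau(1-\tau)}{4320},\qquad\gamma=1+\frac{3\sin^2\pi\tau}{\pi^2\tau(1-\tau)}.$$
*There is a constant $C_M$ such that, as $R\to0$,*
$$D_{TS}-D_{\rm rnd}=(\kappa+o(1))R^3,\qquad(\gamma\kappa+o(1))R^3\le D_{TS}-D^*\le C_MR^3 .$$
*The lower bound on $D_{TS}-D^*$ is achieved by alternating runs of short and long gaps, with a cycle of about $1/(R\ln2)$ symbols.*

These three statements are proved in Appendices D–F.

## V. Analysis and Interpretations

### A. The Thresholds

The rate conditions of Thms. 3 and 5 both hold when $MR\ge\log_2(s_{m+1}/\sqrt{\ell_m})$. For $m=1,2,3$ this ratio is about $3.414$, $3.475$ and $3.368$. For $m\ge4$ it is at most $(1+\sqrt3)(1+1/m)<3.42$. Since $2^{1.8}>3.48$, a rate of 1.8 bits per retained sample suffices for every $M$.

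The water-filling equation also gives
$$M(R_+-R_-)\le\tfrac12\log_2(\ell_{m+1}/\ell_m)\le\log_2(1+1/m).$$
Hence both $MR_+$ and $MR_-$ equal $\log_2(1+\sqrt3)+O(1/M)$. For large $M$, time sharing stops being optimal at about 1.45 bits per retained sample.

### B. Discussion

At $p=0$, expression (7) reduces to the high-rate formula of [1]. For the example of Sec. I we have $M=3/2$, $c_{TS}=1+1/\sqrt2$ and $c_{\rm rnd}=\sqrt3$. Skipping every third symbol therefore raises the compression term at high rate by 1.5%. This is modest, and comparable to the 2.9% that compress-and-estimate adds to the same term at $M=2$ [1].

The proofs suggest why the ranking changes with the rate. A gap acts like a section of transmission line, and each change of gap length causes a reflection. At high rate only the determinant counts, and by (6) reflections cannot reduce its growth rate. At lower rates only part of the spectrum is encoded. Suitably spaced reflections then move variance into that part.

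## VI. Conclusions

When a Gaussian random walk is decimated by a non-integer factor, the order of the gaps affects its indirect DRF. Time sharing is exactly optimal for $R\ge R_+$ and strictly suboptimal for $R<R_-$. Rounding is the worst two-gap ordering at high rate, yet it beats time sharing at low rate.

We have not determined $D^*$ exactly below $R_+$. In particular, the optimality of time sharing for $R_-\le R<R_+$ and the best constant in front of $R^3$ remain open.

## Appendix

### A. Proof of Lem. 1

By orthogonality, the total error is $\sum_jb_{h_j}$ plus the error in describing $\widetilde X^N$. The principal components of $\widetilde X^N$ are independent Gaussians with variances $\lambda_k$. Since $\partial_\theta f_\theta(\lambda)=\ln^+(\lambda/\theta)$, Kolmogorov's lower bound for them is $\max_\theta[\sum_kf_\theta(\lambda_k)-2\theta NR\ln2]$. This proves the first claim and the lower bound in (3).

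For achievability, fix a large $V$. Quantize each component with $\lambda_k>V$ to unit MSE, using $O(\log\lambda_k)$ bits. By (2), these components contribute $O(nV^{-1/2}\log V)$ to both the bit count and the error.

Split the other components into finitely many groups, in each of which the variances agree within a factor $1+\epsilon$. Normalize each group and apply the coding theorem for memoryless Gaussian sources at its water-filling rate. Let $n\to\infty$, then $\epsilon\to0$ and $V\to\infty$, and use the continuity of the right side of (3) in $R$. ∎

### B. Proof of Lem. 4

Treat $h\ge1$ as real and write $z=\sqrt{\ell_h}\le h/2$. The function $s=s_h$ is increasing and convex, and
$$zs'=\frac z2+\frac h{12}\le\frac s3\le\frac h3 .$$
The choice $v=s_h$ turns $vh-v^2+2\theta\ln v$ into $g(h)$.

For $h\ge m$ we have $\theta\le z^2$, so $g''\ge\frac13-2\theta(s'/s)^2\ge\frac19$. Hence $g\ge\bar g$ at all integers $h\ge m$. Also, $\sigma\triangleq g'(m)$ is at most the slope of $\bar g$. For $h<m$ it therefore suffices to reach the tangent $g(m)-\sigma(m-h)$.

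From now on, evaluate $z,s,s'$ at $m$. Then $\sigma=m/3+2\theta s'/s\le m/3+2z/3<s$. Since $6s'-2=s/z$, we have $\theta s'(6s'-2)\le zs's\le ms/3$. This is the same as
$$6\theta s'^2\le s\sigma.\tag{11}$$

Suppose first that $h\le m$ and $s_h\ge\sigma$. Put $d=m-h$ and $u=s_h/s\in[\sigma/s,1]$. Convexity gives $1-u\le s'd/s$. The inequality $\ln u\ge-(1-u)-(1-u)^2/(2u)$ and (11) give
$$g(h)-g(m)+\sigma d\ge d^2\Big(\frac16-\frac{\theta s'^2}{s\sigma}\Big)\ge0.$$
So $v=s_h$ works.

If $s_h<\sigma$, choose $h_0\in(h,m)$ with $s_{h_0}=\sigma$ and take $v=\sigma$. Then $vh-v^2+2\theta\ln v=g(h_0)-\sigma(h_0-h)$. By the first case applied to $h_0$, this is at least the tangent at $h$. ∎

### C. Proof of Thm. 5

Identify two-gap patterns with words in $A,B$ and with their products. Both matrices are positive, so the four entries of any product are comparable, with constants depending only on $m$. Hence $\ln\operatorname{tr}$ is almost additive, and by Lem. 2 it differs from $\ln\det\Sigma_w$ by $O(1)$.

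Let $\Lambda(p)=\ln c_{\rm rnd}$ be the limit of $n^{-1}\ln\operatorname{tr}$ under rounding. It is continuous on $[0,1]$, with $\Lambda(0)=2\ln s_m$ and $\Lambda(1)=2\ln s_{m+1}$. Since $A\le B$ entrywise, $\Lambda\le\Lambda(1)$.

A word is *balanced* if the numbers of $B$'s in any two of its blocks of equal length differ by at most one. We use three standard facts [14], [15].

- A balanced periodic word is a shift of a rounding word.
- An unbalanced word contains $AuA$ and $BuB$ for some palindrome $u$.
- If $a'q-aq'=1$ (Farey neighbours), then $W_{a/q}W_{a'/q'}=W_{(a+a')/(q+q')}$.

*Step 1: reversal.* Let $U^\sharp$ be $U$ with its diagonal entries exchanged, and let $d(U)=U_{11}-U_{22}$. The map $\sharp$ reverses products and fixes $A$ and $B$. Direct multiplication gives
$$\operatorname{tr}(UV)-\operatorname{tr}(UV^\sharp)=d(U)d(V),\qquad d(TVT)=\det T\cdot d(V)\quad(T=A,B).\tag{12}$$

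We claim that $d(AXB)<0$ for every word $X$. The Möbius map of $T(h,\ell_h)$ fixes $\sqrt{\ell_h}$. On $[0,\infty)$ its slope lies between $0$ and $(\frac{h^2-1}{2h^2+1})^2<\frac14$. So $A$ maps $I=[\sqrt{\ell_m},\sqrt{\ell_{m+1}}]$ into the first quarter of $I$, and $B$ maps it into the last quarter.

For a positive matrix $U$, the fixed point equation shows that $d(U)/U_{21}$ is the positive fixed point of $U$ minus that of $U^\sharp$. For $U=AXB$ these lie in the first and last quarters of $I$, respectively. This proves the claim, and reversal gives $d(BXA)>0$.

*Step 2: rounding maximizes the trace.* Let $m\ge2$, so that $\det A>0$. Take a word whose periodic extension is unbalanced, and so contains $AuA$ and $BuB$.

Occurrences of these two blocks cannot overlap. By symmetry, an overlap would have the form $BvA$, with $Bv$ a suffix of $u$ and $vA$ a prefix of $u$. This is impossible for a palindrome.

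A cyclic shift of the word therefore equals $UV$ with $U=AXB$ and $V=uBYAu$. By Step 1, $d(U)<0<d(V)$. By (12), $UV^\sharp$ has the same letters and a larger trace. Hence, among words with given letter counts, a rounding word has the largest trace. For $m=1$ the same conclusion follows by decreasing $\ell_1$ slightly and passing to the limit.

By the continuity of $\Lambda$, every regular two-gap decimator of factor $M$ has $c\le c_{\rm rnd}$. Passing to a regular subsequence and using (4) proves the distortion bound. Applied to concatenations, the inequality $c\le c_{\rm rnd}$ also shows that $\Lambda$ is concave. Steps 3 and 4 show that $\Lambda$ is not affine, and therefore $c_{\rm rnd}>c_{TS}$.

*Step 3: $m=1$.* Here $A$ has rank one, so $\operatorname{tr}\prod_iAB^{k_i}=\prod_i\operatorname{tr}(AB^{k_i})$. By Cayley–Hamilton, $\operatorname{tr}(AB^k)=\mu_k$. For $\frac k{k+1}\le p\le\frac{k+1}{k+2}$, the rounding word consists of the blocks $AB^k$ and $AB^{k+1}$. This proves (i). Since $\mu_1=3>s_1^2s_2^2$, $\Lambda$ is not affine.

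*Step 4: $m\ge2$.* We follow the method of [10]. Scale $A$ and $B$ to determinant one, which changes $\Lambda$ by an affine function. Before scaling, $AB-BA=m(m+1)(\ell_m-\ell_{m+1})\operatorname{diag}(1,-1)$ and $\det T(h,\ell_h)=b_h^2$. So after scaling $\det(AB-BA)=-\Gamma$. The quantity $\det(UV-VU)$ is unchanged when $(U,V)$ is replaced by $(U,UV)$ or $(UV,V)$. It thus equals $-\Gamma$ for all Farey neighbours $U=W_{a/q}$, $V=W_{a'/q'}$.

Let $\varrho_U$, $\Pi_U$ and $x_U$ denote the Perron root, Perron projection and trace of $U$. Evaluating $\Lambda$ at the words $U^kV$ and $UV^k$ and letting $k\to\infty$ gives
$$\Lambda'_+(a/q)=q\ln\operatorname{tr}(\Pi_UV)-q'\ln\varrho_U,\qquad\Lambda'_-(a'/q')=q\ln\varrho_V-q'\ln\operatorname{tr}(\Pi_VU).\tag{13}$$

In an eigenbasis of $W=UV$ we have $-\Gamma=(x_W^2-4)U_{12}U_{21}$ and $V_{11}=\varrho_WU_{22}$. Apply (13) to the pairs $(U,W)$ and $(W,V)$. At the mediant, $\Lambda'$ drops by
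$$-(q+q')\ln(U_{11}U_{22})=-(q+q')\ln\Big(1-\frac{\Gamma}{x_W^2-4}\Big)>0.\tag{14}$$

It remains to show that these jumps account for the whole decrease of $\Lambda'$. By (13), the decrease over the open interval $(a/q,a'/q')$ is
$$q\ln\frac{\operatorname{tr}(\Pi_UV)}{\varrho_V}+q'\ln\frac{\operatorname{tr}(\Pi_VU)}{\varrho_U}.$$
Both ratios are at least one, by concavity. In an eigenbasis of $U$ we have $\operatorname{tr}(\Pi_UV)=V_{11}$ and
$$(V_{11}-\varrho_V)(V_{11}-\varrho_V^{-1})=1-V_{11}V_{22}=\frac{\Gamma}{x_U^2-4}.$$

The scaled $A$ and $B$ have diagonal entries above 2, so $\varrho_U\ge2^q$ and $\varrho_V\ge2^{q'}$. The first logarithm is therefore $O(4^{-q-q'})$, and by symmetry so is the second. The Farey dissection of order $k$ has at most $k^2$ intervals, each with $k<q+q'\le2k$. Their total contribution is $O(k^34^{-k})$, which tends to zero.

Thus $-\Lambda''$ consists of the atoms (14). Integrating them against the Green's function $\min\{p,\xi\}-p\xi$ gives (8). ∎

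### D. Proof of Lem. 6

Let $h_*$ be a positive integer not exceeding any gap. For $z\notin[0,\infty)$ put
$$Z_h=\sqrt{\ell_h-z},\qquad Z=Z_{h_*},\qquad r_h=\frac{Z-Z_h}{Z+Z_h},\qquad\beta_h=\Big(\frac{Z_h-h/2}{Z_h+h/2}\Big)^2.$$
The $Z_h$ have positive real parts and lie in one quadrant, so $|r_h|<1$ and $|\beta_h|<1$.

Apply Lem. 2 with $\zeta_j=\ell_{h_j}-z$ and set $\rho_j=(x_j-Zy_j)/(x_j+Zy_j)$. This is the usual reflection coefficient of a layered transmission line.

We first show that $|\rho_j|\le1$. The first $j$ brackets of the form have matrix $G+Z^2P_j$, with $G\succeq0$ and $P_j\succ0$ real. Hence $\operatorname{Re}[u^*(G+Z^2P_j)u/Z]>0$ for $u\ne0$. So the Schur complement $x_j/y_j$ exists, and it equals $u^*(G+Z^2P_j)u$ for some $u\neq0$. Thus $\operatorname{Re}[x_j/(Zy_j)]>0$, which gives $|\rho_j|<1$ for $j\ge1$. Also $\rho_0=1$.

For $h=h_j$, the $j$th matrix multiplies $x\pm Z_hy$ by $(Z_h\pm h/2)^2$. Writing $r=r_h$ and $\beta=\beta_h$, this says
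$$\frac{r+\rho_j}{1+r\rho_j}=\beta\,\frac{r+\rho_{j-1}}{1+r\rho_{j-1}},\qquad\frac{x_j+Zy_j}{x_{j-1}+Zy_{j-1}}=\Big(Z_h+\frac h2\Big)^2\,\frac{1+r\rho_{j-1}}{1+r\rho_j}.\tag{15}$$
Furthermore,
$$x_n+\frac{y_n}2=(x_n+Zy_n)\,\frac{2Z+1}{4Z}\Big(1+\rho_n\frac{2Z-1}{2Z+1}\Big),$$
and the last two factors have logarithms bounded in $n$. Taking logarithms and using (5), we obtain
$$\Delta(z)=\lim\frac1n\sum_{j=1}^n\big[\ln(1+r_{h_j}\rho_{j-1})-\ln(1+r_{h_j}\rho_j)\big].\tag{16}$$
The principal branches are the correct ones, because for finite $n$ all terms are analytic in $z$ and real for $z<0$.

With $e=r(1-\beta)/(1-r^2)$, the $j$th term of (16) is a logarithm of $1+e(r+\rho_{j-1})$, and
$$\rho_j=\frac{\beta\rho_{j-1}-e(1+r\rho_{j-1})}{1+e(r+\rho_{j-1})}.\tag{17}$$
Put $\epsilon_j=h_j/\sqrt{|z|}$ and $\delta=|\operatorname{Im}z|/|z|$. If $\epsilon_j^2\le\eta$ with $\eta$ small, then with absolute constants
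$$r=O(\epsilon_j^2),\quad1-\beta=O(\epsilon_j),\quad e=O(\epsilon_j^3),\quad1-|\beta|=\frac{2h\operatorname{Re}Z_h}{|Z_h+h/2|^2}\ge c\,\delta\epsilon_j.\tag{18}$$
In particular, $\Delta(z)=O(|z|^{-3/2})$ uniformly as $|z|\to\infty$.

*Proof of (9).* Let $E(\lambda)=(\nu-\sum_hp_h\nu_h)(\lambda,\infty)$. It is bounded and $O(\lambda^{-1/2})$. Integration by parts gives
$$\Delta(z)=\int_0^\infty\frac{E(\lambda)}{\lambda-z}\,d\lambda,\qquad J(\theta)-J^\circ(\theta)=\int_0^\infty\min\{1,\theta/\lambda\}E(\lambda)\,d\lambda .$$
By Fubini's theorem and Cauchy's formula, integration up the line $\operatorname{Re}z=\theta$ yields
$$\frac1{2\pi i}\int\frac\theta z\,\Delta\,dz=\int_\theta^\infty\frac\theta\lambda E\,d\lambda,\qquad-\frac1{2\pi i}\int\Delta\,dz=\int_0^\theta E\,d\lambda .$$
For the second identity, close the contour by a large semicircle on the left, whose contribution vanishes by the decay of $\Delta$. Adding the two identities gives (9).

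*Proof of (10).* Let $\operatorname{Re}z=\theta$ and $z\neq\theta$. By (17), (18) and $|\rho_{j-1}|\le1$,
$$|\rho_j|\le(1-c\delta\epsilon_j)|\rho_{j-1}|+C\epsilon_j^3.\tag{19}$$
The right side is a convex combination of $|\rho_{j-1}|$ and $C\epsilon_j^2/(c\delta)$. Squaring, using convexity and summing over $j$ gives
$$\sum_j\epsilon_j|\rho_{j-1}|^2\le C\delta^{-2}\sum_j\epsilon_j^5+C\delta^{-1}.$$
The $j$th term of (16) is $O(\epsilon_j^5+\epsilon_j^3|\rho_{j-1}|)$. Cauchy–Schwarz therefore gives $|\Delta(z)|\le C\delta^{-1}|z|^{-5/2}\sum_hp_hh^5$. On our line $|1-\theta/z|=\delta$, so both bounds in the lemma follow. ∎

### E. Proof of Thm. 7

Let $\theta_{TS}$ be the water level of time sharing at rate $R$. Let $\theta_J$ be that of another regular decimator of factor $M$. By (3),
$$(J-J_{TS})(\theta_{TS})\le M(D-D_{TS})\le(J-J_{TS})(\theta_J).\tag{20}$$

Put $\theta=\theta_{TS}$, so that $\theta>\ell_{m+1}$. We have $\alpha_h(\theta)=\pi/2$ only if $\theta=\ell_h+h^2/4$. We can thus choose $h\in\{m,m+1\}$ with $\alpha_0\triangleq\alpha_h(\theta)\ne\pi/2$. Consider the periodic pattern that alternates $L$ gaps of length $h$ with $k$ gaps of the other length.

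*The limit $k\to\infty$.* Take $h_*=m$ and $r=r_{m+1}$. Short gaps contribute nothing to (16), and the sum telescopes over each run of long gaps. After regrouping, each period contributes $\pm[\ln(1+r\rho)-\ln(1+r\rho')]$, where $\rho,\rho'$ are the values at the ends of the run of length $L$.

By (15), the value entering that run tends to $0$ if $h=m+1$, and to $-r$ if $h=m$. In both cases (15) gives
$$(k+L)\Delta(z)\to\ln(1-r^2\beta_h^L)-\ln(1-r^2).$$
On $\operatorname{Re}z=\theta$ we have $\sup|r|<1$, because $\theta>\ell_{m+1}$. For large $|z|$ we have $r=O(|z|^{-1})$ and $\rho-\rho'=O(L|z|^{-1/2})$. So the convergence is dominated by $C_L|z|^{-3/2}$, and we may pass to the limit in (9).

The limit function is $O(|z|^{-2})$, so the contour can be folded onto $[\theta,\infty)$. Just above this ray, $r$ is real and nonzero, and $\beta_h=\exp(-2i\alpha_h)$. Hence $(k+L)(J-J^\circ)(\theta)$ tends to
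$$E_L=-\frac1\pi\sum_{j\ge1}\frac1j\int_0^{\alpha_0}\psi_j(\alpha)\sin(2jL\alpha)\,d\alpha,\qquad\psi_j=\Big(1-\frac\theta\lambda\Big)\Big|\frac{d\lambda}{d\alpha}\Big|\,r^{2j},$$
where $\lambda=\ell_h+\frac{h^2}4\cot^2\frac\alpha2$.

*The choice of $L$.* At $\alpha=0$ the function $r$ has a double zero and $d\lambda/d\alpha$ has a triple pole. Each $\psi_j$ is therefore smooth on $[0,\alpha_0]$ and vanishes at both ends. Its $C^3$ norm decays geometrically in $j$. Also, $\psi_j'(\alpha_0)$ is a fixed negative multiple of $r(\theta)^{2j}$. Three integrations by parts give
$$E_L=\frac{C_0}{L^2}\sum_{j\ge1}\frac{r(\theta)^{2j}\sin(2jL\alpha_0)}{j^3}+O(L^{-3}),\qquad C_0>0 .$$
Since $|\sin jx|\le j|\sin x|$, the terms with $j\ge2$ total at most $0.65$ times the first in modulus. Since $\sin2\alpha_0\ne0$, infinitely many $L$ satisfy $\sin(2L\alpha_0)\le-\frac12|\sin2\alpha_0|$. So $E_L<0$ for some $L$, and some periodic pattern has $(J-J^\circ)(\theta)<0$.

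*Restoring the factor $M$.* Use this pattern for a small fraction $\omega$ of the gaps. Complete it with one run of short gaps and one run of long gaps, so that long gaps have overall frequency $p$. The new decimator has limit function $J_{TS}+\omega(J-J^\circ)$. Its water level tends to $\theta$ as $\omega\to0$. For small $\omega>0$, the right side of (20) is therefore negative. ∎

### F. Proof of Thm. 8

For $\theta>\ell_h$, the description of $\nu_h$ in Sec. III gives
$$\pi J_h(\theta)=(\theta+b_h)\alpha_h(\theta)+h\sqrt{\theta-\ell_h}+\theta\int_\theta^\infty\frac{\alpha_h(\lambda)}\lambda\,d\lambda .$$
Insert $\alpha_h=h\lambda^{-1/2}+\frac{2h-h^3}{24}\lambda^{-3/2}+O(h^5\lambda^{-5/2})$. Uniformly for $h^2\le\eta\theta$, we get
$$J_h(\theta)=\frac{4h\sqrt\theta}\pi+\frac{h^3-2h}{18\pi\sqrt\theta}+O(h^5\theta^{-3/2}).\tag{21}$$

By (10), $J=4M\sqrt\theta/\pi+O(\theta^{-1/2})$ uniformly over regular two-gap decimators of factor $M$. Concavity then gives $J'\sim2M/(\pi\sqrt\theta)$. So their water levels satisfy, uniformly,
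$$\theta\sim(\pi R\ln2)^{-2}\qquad(R\to0).\tag{22}$$

*No decimator gains more than $O(R^3)$.* Let $\theta=\theta_{TS}$ and $H=\lfloor\sqrt{\eta\theta}\rfloor$. Take any decimator of factor $M$, and pass to a subsequence that attains its lower limit. Split each gap longer than $H$ into pieces with lengths between $H/3$ and $H$. The extra samples cannot increase the minimal distortion. Pass to a further subsequence on which the refined patterns $w'$ are regular.

By (10) and (21), with an absolute constant $C$,
$$\mathcal J_{w'}(\theta)\ge\frac{4N\sqrt\theta}\pi+\frac1{18\pi\sqrt\theta}\Big[-2N+\sum_{h\in w'}\Big(h^3-\frac{Ch^5}\theta\Big)\Big]-o(N).$$
Decrease $\eta$ if necessary so that $C\eta\le\frac12$. Let $a_1h-a_0$ be the chord of $h^3$ through $m$ and $m+1$, and note that $a_0>0$.

A gap with $h^2\ge2a_1$ contributes at least $h^3/2\ge a_1h$ to the sum. Any other gap contributes at least $a_1h-a_0-O(1/\theta)$. For large $\theta$ all the new pieces are of the first kind, so at most $n$ gaps are of the second kind. The sum is therefore at least $a_1N-a_0n-O(n/\theta)$.

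Comparing with (21) gives $\mathcal J_{w'}(\theta)\ge n[J_{TS}(\theta)-O(\theta^{-3/2})]-o(n)$. Lem. 1 and (22) yield $D^*\ge D_{TS}-C_MR^3$.

*The gain of a two-gap pattern.* Take $h_*=m$ and $r=r_{m+1}$. Fix $u$ with $\operatorname{Re}u=1$ and $u\ne1$, put $z=\theta u$, and let $\theta\to\infty$. Then
$$r\sim\frac{2m+1}{48z},\qquad\beta_h=\exp(-2h/Z)+O(\theta^{-3/2}).$$
Let $\chi(t)$ indicate that the real time $t$ lies in a long gap, and set
$$\bar\chi(t)=\frac2Z\int_0^t\exp\big(-2(t-s)/Z\big)\,\chi(s)\,ds .$$

By (19), $\rho_j=O(r)$ after an initial transient, which does not affect (16). By (17), both $\rho_j$ and $-r\bar\chi(t_j)$ then satisfy the recursion
$$\rho\mapsto\beta_{h_j}\rho-r(1-\beta_{h_j})\mathbf 1\{h_j=m+1\}$$
up to errors $O(r\theta^{-3/2})$ per step. This recursion contracts by a factor at most $1-c\theta^{-1/2}$. Hence $\rho_j=-r(\bar\chi(t_j)+o(1))$.

A long gap thus contributes $\frac{2(m+1)r^2}{Z}(1-\bar\chi(t_{j-1})+o(1))$ to (16). Suppose that the time average of $\chi(1-\bar\chi)$ tends to $\Phi(u)$ as $\theta\to\infty$. Then
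$$\frac{\theta^{5/2}\Delta(\theta u)}M\to\frac{(2m+1)^2}{1152}\,\frac{\Phi(u)}{u^2\sqrt{-u}} .$$

Lem. 6 allows us to pass to the limit in (9). In both cases below, $(1-1/u)\Phi(u)$ is bounded and analytic on $\operatorname{Re}u\ge1$. Folding the contour onto $[1,\infty)$ therefore gives
$$\frac{\theta^{3/2}(J_{TS}-J)(\theta)}M\to\frac{(2m+1)^2}{1152\,\pi}\int_1^\infty\Big(1-\frac1u\Big)u^{-5/2}\,\Phi(u)\,du.\tag{23}$$

*Rounding.* Here $\int_0^t(\chi-\tau)\,ds$ is bounded. Integration by parts gives $\bar\chi=\tau+O(\theta^{-1/2})$ after the transient, so $\Phi=\tau(1-\tau)$. The integral in (23) equals $\frac4{15}\tau(1-\tau)$. With (20) and (22), this gives $D_{TS}-D_{\rm rnd}\sim\kappa R^3$.

*Alternating runs.* Use cycles of $q=\lceil1/(MR\ln2)\rceil$ gaps. Let the $l$th cycle consist of short gaps followed by $\lfloor lqp\rfloor-\lfloor(l-1)qp\rfloor$ long gaps, and pass to a regular subsequence. This decimator has factor $M$.

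By (22), on the time scale $\sqrt\theta$ the function $\chi$ approaches a square wave of period $\pi\sqrt\theta$ and duty cycle $\tau$. The approximation is uniform over windows of length $O(\sqrt\theta)$, up to a shift of the wave. The Fourier coefficients of the wave satisfy $|\hat\chi_k|^2=\sin^2(\pi k\tau)/(\pi k)^2$ and $\sum_{k\ne0}|\hat\chi_k|^2=\tau(1-\tau)$.

The filter that defines $\bar\chi$ multiplies the $k$th harmonic by $(1+ikZ/\sqrt\theta)^{-1}$. Using $\chi^2=\chi$ and pairing $k$ with $-k$, we find
$$\Phi(u)=\sum_{k\ne0}|\hat\chi_k|^2\,\frac{k^2u}{k^2u-1}.$$
For real $u>1$ this is at least $\tau(1-\tau)+2|\hat\chi_1|^2/(u-1)$. The integral in (23) is therefore at least
$$\frac4{15}\tau(1-\tau)+\frac45|\hat\chi_1|^2=\frac4{15}\,\gamma\,\tau(1-\tau).$$
By (20) and (22), this decimator gains at least $(\gamma\kappa+o(1))R^3$ over time sharing. ∎
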